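# Concavity of the Rényi Entropy Power along Nonlocal Porous Medium Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorems of Costa and Savaré–Toscani state that an entropy power is concave in time along a local diffusion. We prove such a theorem, in every dimension, for the nonlocal equation $\partial_tu=\nabla\cdot(u\nabla K*u)$ and the second-order Rényi entropy $H=-\log\int u\,K*u$. The kernel is given by $\hat K=1/m$, where $m$ is any symmetric Lévy symbol such that $1/m$ is integrable on the unit ball and bounded outside it. Along smooth solutions in $\mathbb R^n$, the entropy power $\exp(\frac\mu nH)$ is concave for $0<\mu\le(2n+3)/4$. We do not claim that this range is optimal. For the porous medium equation with fractional pressure of order $0<\sigma<\min(1,n/2)$, every bounded initial density with finite variance has a global weak solution with the same property. For smooth solutions on the torus we obtain necessary and sufficient conditions: the Riesz energy is always convex in time exactly when $\sigma\le1$, and for $n\ge2$ a positive power $\gamma$ of the Coulomb energy is always convex exactly when $\gamma\ge\frac{n-1}{3(n+2)}$.

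## 1. Introduction

For a probability density $u$ on $\mathbb R^n$, the Rényi entropy of order $p$ and its entropy power with exponent $\mu>0$ are
$$H_p(u)=\frac1{1-p}\log\int u^p,\qquad N_p(u)=\exp\Big(\frac\mu nH_p(u)\Big).$$
Costa [7] showed that Shannon's entropy power ($p\to1$, $\mu=2$) is concave along the heat equation, and Villani [17] gave a short proof. Savaré and Toscani [15] established the *concavity of the Rényi entropy power* (CREP) along $\partial_tu=\Delta u^p$ with $\mu=2+n(p-1)$. Guo, Yuan and Gao [9] noted that the argument needs $p\ge1-1/n$. They also treated $\mu$ as a free parameter and organized the proof into a procedure: list the identities that come from integration by parts, then use them to turn the second derivative into a nonnegative quadratic form. They remarked that their list of identities might be incomplete.

All these proofs end with a pointwise inequality between derivatives of $u$. Here we study nonlocal diffusions, for which we add nonlocal identities to the list.

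A *symmetric Lévy symbol* is a function
$$m(\xi)=c+\sum_{k=1}^n(a_k\cdot\xi)^2+\int_{\mathbb R^n}|e^{iz\cdot\xi}-1|^2\,\nu(dz),\tag{1}$$
where $c\ge0$, $a_k\in\mathbb R^n$, and $\nu$ is a positive measure with $\int\min(1,|z|^2)\,d\nu<\infty$. We call it *admissible* if $1/m$ is integrable on $\{|\xi|<1\}$ and bounded on $\{|\xi|\ge1\}$. With $\hat K=1/m$, define
$$E(u)=\int u\,(K*u),\qquad H(u)=-\log E(u),\qquad N(u)=\exp\Big(\frac\mu nH(u)\Big).\tag{2}$$
The corresponding diffusion is the Wasserstein gradient flow of $E/2$,
$$\partial_tu=\nabla\cdot(u\nabla\phi),\qquad\phi=K*u.\tag{3}$$
The class includes the following examples.

- If $m=1$, then $H=H_2$ and (3) is $\partial_tu=\frac12\Delta u^2$.
- If $m(0)=1$, then $m^{-1/2}=\pi^{-1/2}\int_0^\infty r^{-1/2}e^{-rm}dr$ is the characteristic function of a random vector $Y$. In this case $H(u)=H_2(X+Y)$, where $X\sim u$ is independent of $Y$. The Yukawa kernel, $m=1+|\xi|^2$, is of this type.
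- If $m=|\xi|^{2\sigma}$ with $0<\sigma<\min(1,n/2)$, then $E$ is a Riesz energy and (3) is the Caffarelli–Vázquez porous medium equation with fractional pressure [4, 2, 13].
- If $m=|\xi|^2$ and $n\ge3$, then $E$ is the Coulomb energy.

For Riesz kernels, Carrillo, Huang, Santos and Vázquez [5] computed the second derivative of the energy. In the absence of confinement, their formula is
$$\frac{d^2E}{dt^2}=2\iint\big\langle D^2K(x-y)\,V,V\big\rangle\,u(x)u(y)\,dx\,dy,\qquad V=\nabla\phi(x)-\nabla\phi(y).\tag{4}$$
The matrix $D^2K$ has one positive eigenvalue and $n-1$ negative ones. Thus (4) determines the sign only for $n=1$.

We show that (4) is nonnegative in all dimensions. More generally, for every admissible $m$, we prove that $N$ is concave along smooth solutions of (3) when $0<\mu\le(2n+3)/4$ (Theorem 3.1). Since this range does not depend on $m$, the result passes by approximation to a global weak solution of the fractional equation, for bounded data with finite variance (Theorem 3.2). On the torus, we find the exact range of Riesz orders for which the energy is convex along smooth solutions, and the optimal exponent in the Coulomb case for $n\ge2$ (Theorem 3.3).

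The main new quantity is the part of the tensor $\nabla\phi\otimes\nabla\phi$ that is transverse to the frequency. After we complete squares with it, the remainder is linear in $m$. Formula (1) then reduces the problem to one identity for a pair of functions.

Section 2 describes the procedure and the identities. Section 3 states and proves the theorems, and Section 4 concludes.

## 2. Proof Procedure

### 2.1 Notations

We treat two settings together.

- **(R)** The space is $\mathbb R^n$, the symbol $m$ is admissible, and $b=0$.
- **(T)** The space is $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, the symbol is $m=|\xi|^{2\sigma}$ with $\sigma>0$, and $b=1$.

In (T), the symbol has the form (1) when $\sigma\le1$. For $\sigma<1$, the measure $\nu$ is a multiple of $|z|^{-n-2\sigma}dz$.

Let $\hat f(\xi)=\int e^{-ix\cdot\xi}f\,dx$. We normalize $d\xi$ so that Plancherel's formula has no constant. In (T), $d\xi$ is counting measure on $2\pi\mathbb Z^n$, and we omit $\xi=0$ whenever we divide by $m$. In both settings $\hat\phi=\hat u/m$, so $m(D)\phi=u-b$. Put
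$$\mathcal E_m(f,g)=\int m\,\hat f\,\overline{\hat g}\,d\xi,\qquad\mathcal E_m(f)=\mathcal E_m(f,f).$$
For matrix fields we sum over the entries. We drop the subscript when $m$ is fixed. Set
$$v=\nabla\phi,\qquad A=\nabla\cdot(uv),\qquad E=\mathcal E(\phi),\qquad I=\int u|v|^2.$$
The dissipation $I$ plays the role of the Fisher information.

Write $H^\infty=\bigcap_kH^k$. A *smooth solution* of (3) is a solution that belongs to $C^1([0,t_*];H^k)$ for every $k$ and is a probability density at each time. It is allowed to vanish. See [6] for local classical solutions in the Riesz case.

For $\xi\ne0$, let $e=\xi/|\xi|$ and $\Pi=\mathrm{Id}-e\otimes e$. At $\xi=0$, take any fixed unit vector $e$. The *transverse part* of a symmetric matrix field $T$ is defined by
$$\widehat{\mathsf PT}=\Pi\,\hat T\,\Pi.$$
The operator $\mathsf P$ preserves $H^\infty$ and commutes with translations. For a gradient field $s$, put
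$$\Sigma[s]=\mathsf P(s\otimes s),\qquad Z[s]=\operatorname{tr}\Sigma[s].$$
We abbreviate $\Sigma=\Sigma[v]$ and $Z=Z[v]$. Finally, $|M|$ is the Frobenius norm of a matrix $M$, and
$$\mathsf S(M)=(\operatorname{tr}M)^2-|M|^2.$$

### 2.2 The proof procedure

The first step splits the second derivative of $E$ into a positive quadratic form and a remainder. Define
$$G=|v|^2-2K*A,\qquad f=2|v|^2-\tfrac43Z,$$
and
$$\mathcal F_m(\phi)=-\mathcal E_m(\phi,v\cdot\nabla f)-\mathcal E_m(|v|^2)+\tfrac23\mathcal E_m(|v|^2,Z)-\tfrac13\mathcal E_m(Z)-\tfrac13\mathcal E_m(\Sigma).\tag{5}$$
For fixed $\phi$, the quantity $\mathcal F_m(\phi)$ is linear in $m$. The next lemma is proved in Section 2.4.

**Lemma 2.1.** *Along a smooth solution in (R) or (T), we have $v\in H^\infty$, $E'=-2I$ and $I'=-2J$, where*
$$J=\int\frac{|\hat A|^2}m\,d\xi-\frac12\int A|v|^2.\tag{6}$$
*Moreover,*
$$4J=\mathcal E(G)-\tfrac23\mathcal E(G,Z)+\tfrac13\mathcal E(Z)+\tfrac13\mathcal E(\Sigma)+\mathcal F_m(\phi),\tag{7}$$
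$$\mathcal E(G,\phi)=3I-b\int|v|^2.\tag{8}$$

The second step collects the constraints. The equational ones are in Section 2.3. We also use one inequality. Since $\Pi$ has rank $n-1$, we have $|\hat Z|^2\le(n-1)|\hat\Sigma|^2$, and hence
$$\mathcal E(Z)\le(n-1)\,\mathcal E(\Sigma).\tag{9}$$

The third step, carried out in Section 3, writes $\mathcal F_m(\phi)$ as a sum of squares. The following proposition shows that this is enough.

**Proposition 2.2.** *If $\mathcal F_m(\phi)\ge0$, then*
$$4J\ge\frac{2n+1}{3n}\,\mathcal E(G)\ge0.\tag{10}$$
*In (R), it follows that*
$$EJ\ge\Big(1+\frac{2n+3}{4n}\Big)I^2.\tag{11}$$

*Proof.* For $n=1$ we have $Z=\Sigma=0$, so (10) follows from (7). For $n\ge2$, (7) and (9) give
$$4J\ge\mathcal E(G)-\frac23\mathcal E(G,Z)+\frac n{3(n-1)}\mathcal E(Z)=\frac{2n+1}{3n}\mathcal E(G)+\frac n{3(n-1)}\mathcal E\Big(Z-\frac{n-1}nG\Big).$$
In (R), the Cauchy–Schwarz inequality and (8) give $9I^2\le E\,\mathcal E(G)$. Together with (10), this proves (11). ∎

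### 2.3 The equational constraints

**Lemma 2.3.** *Let $w\in H^\infty$ be a function, let $s\in H^\infty$ be a gradient field, and put $T=w\,Ds$. Then*
$$-\Delta Z[s]=\mathsf S(Ds)=\nabla\cdot\big(s\,\nabla\cdot s-\tfrac12\nabla|s|^2\big),\tag{C1}$$
$$\int\mathsf S(T)=-\int\Big(2\,(s\cdot\nabla w)\operatorname{tr}T+\tfrac12|s|^2\Delta(w^2)\Big),\tag{C2}$$
$$\int w^2\,\mathsf S(D^2w)=\int\Big(2|\nabla w|^4-\tfrac32|\nabla w|^2\Delta(w^2)\Big),\tag{C3}$$
$$\tfrac12\mathsf P(s\otimes\nabla w+\nabla w\otimes s)=-\mathsf PT,\tag{C4}$$
$$\int\Big(|T|^2-(\operatorname{tr}T-\operatorname{tr}\mathsf PT)^2-|\mathsf PT|^2\Big)=2\int|\Pi\hat Te|^2\,d\xi.\tag{C5}$$

*Proof.* The definition of $\mathsf P$ gives
$$-\Delta Z[s]=-\Delta|s|^2+\sum_{i,j}\partial_i\partial_j(s_is_j).$$
Since $Ds$ is symmetric, the second derivatives of $s$ cancel when we expand this expression, leaving $\mathsf S(Ds)$. The same cancellation occurs in the last member of (C1).

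Multiplying the second equality of (C1) by $w^2$ and integrating by parts gives (C2). To obtain (C3), take $s=\nabla w$ in (C2) and use $w\Delta w=\frac12\Delta(w^2)-|\nabla w|^2$.

Next,
$$\tfrac12(s\otimes\nabla w+\nabla w\otimes s)+T=\tfrac12\big(D(ws)+D(ws)^{\top}\big).$$
The right side has zero transverse part because $\Pi\xi=0$. This proves (C4).

Finally, decompose the symmetric matrix $\hat T$ into blocks along $e$ and $e^\perp$:
$$|\hat T|^2=|e\cdot\hat Te|^2+2|\Pi\hat Te|^2+|\Pi\hat T\Pi|^2.$$
Since $e\cdot\hat Te=\operatorname{tr}\hat T-\operatorname{tr}(\Pi\hat T\Pi)$, Plancherel's formula gives (C5). ∎

Constraints (C2) and (C3) are of the local kind used in [9]. The expansion behind (C1) is the classical very weak form of the Hessian; see [10].

### 2.4 Proof of Lemma 2.1

We first check regularity, which needs comment only in (R). Formula (1) gives $m(\xi)\le C(1+|\xi|^2)$, and $m(k\xi)\le k^2m(\xi)$ for integers $k\ge1$. Taking $k=\lceil1/|\xi|\rceil$ and using admissibility, we obtain
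$$\frac{|\xi|^2}{m(\xi)}\le C(1+|\xi|^2).\tag{12}$$
Since $|\hat u|\le1$ and $1/m$ is locally integrable, we have $E<\infty$ and $v\in H^\infty$. By dominated convergence, $t\mapsto v$ is continuous in each $H^k$.

The equation gives $\partial_t\hat\phi=i\xi\cdot\widehat{uv}/m$. By (12), $\hat\phi$ is therefore $C^1$ in time with values in $L^2(m\,d\xi)$, and $v$ is $C^1$ with values in each $H^k$. In particular, all terms below are finite.

Differentiation now gives
$$E'=2\int A\phi=-2I,$$
$$I'=\int A|v|^2+2\int uv\cdot\nabla(K*A)=\int A|v|^2-2\int\frac{|\hat A|^2}m\,d\xi.$$
This proves (6). Also,
$$\mathcal E(G,\phi)=\int(u-b)|v|^2-2\int A\phi=3I-b\int|v|^2,$$
which is (8).

Expanding the definition of $G$, we find
$$4J=\mathcal E(G)+2\int A|v|^2-\mathcal E(|v|^2),\qquad\mathcal E(G,Z)=\mathcal E(|v|^2,Z)-2\int AZ.$$
Thus (7) is equivalent to $\int Af=-\mathcal E(\phi,v\cdot\nabla f)$. Since $u=b+m(D)\phi$,
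$$\int Af=-\int u\,v\cdot\nabla f=-\mathcal E(\phi,v\cdot\nabla f)+b\int f\Delta\phi.$$
The last term is absent in (R). In (T), (C1) gives
$$\int Z\Delta\phi=-\int\phi\,\mathsf S(Dv)=\int v\cdot\big(v\Delta\phi-\tfrac12\nabla|v|^2\big)=\frac32\int|v|^2\Delta\phi.$$
Hence $\int f\Delta\phi=0$, and (7) follows. ∎

## 3. A nonlocal version of CREP

**Theorem 3.1.** *Let $n\ge1$, let $m$ be an admissible symmetric Lévy symbol, and let $u$ be a smooth solution of (3) in $\mathbb R^n$. Then the entropy power (2) satisfies*
$$\frac{d^2}{dt^2}N(u(t))\le0\qquad\text{for }\ 0<\mu\le\frac{2n+3}4.$$
*Moreover, $I$ is nonincreasing, and $I(t)\le\frac{2n}{2n+3}\,E(t)/t$ for $t>0$.*

**Theorem 3.2.** *Let $m=|\xi|^{2\sigma}$ with $0<\sigma<\min(1,n/2)$. Let $u_0$ be a bounded probability density on $\mathbb R^n$ with finite second moment. Then there is a weakly continuous family of probability densities $(u(t))_{t\ge0}$, with $u(0)=u_0$, such that:*

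1. *$\|u(t)\|_\infty\le\|u_0\|_\infty$, and $\nabla\phi\in L^2((0,t_*)\times\mathbb R^n)$ for every finite $t_*$;*
2. *$u$ solves (3) in the sense of distributions;*
3. *$t\mapsto N(u(t))$ is concave on $[0,\infty)$ for $0<\mu\le(2n+3)/4$.*

On the torus, $E=\|u-1\|_{\dot H^{-\sigma}}^2$ measures the distance to equilibrium, and we consider the convexity of its positive powers.

**Theorem 3.3.** *Consider (3) on $\mathbb T^n$ with $(-\Delta)^\sigma\phi=u-1$ and $\sigma>0$.*

1. *For every $n\ge1$, the energy $E$ is convex along all smooth solutions if and only if $\sigma\le1$.*
2. *Let $\sigma=1$, $n\ge2$ and $\gamma>0$. Then $E^\gamma$ is convex along all smooth solutions if and only if*
$$\gamma\ge\frac{n-1}{3(n+2)}.$$
3. *For $\sigma=1$ and $n\ge2$, every smooth solution satisfies $I(t)\le e^{-t/2}I(0)$.*

Sections 3.1–3.3 prove Theorem 3.1. The other two theorems are proved in Sections 3.5 and 3.6.

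### 3.1 Reduce to a problem with two functions

For the elementary symbol $m_z(\xi)=|e^{iz\cdot\xi}-1|^2$, we have
$$\mathcal E_{m_z}(g,h)=\int\big(g(x+z)-g(x)\big)\big(h(x+z)-h(x)\big)\,dx.$$
We will treat $\phi(\cdot+z)$ and $\phi$ as unrelated functions. This kind of reduction is familiar from the Stroock–Varopoulos inequality [16]. There the two-point inequality is pointwise, whereas here it will require integration in $x$.

Let $\phi_1,\phi_2$ satisfy $v_i=\nabla\phi_i\in H^\infty$ and $w=\phi_1-\phi_2\in H^\infty$. Define $\Sigma_i,Z_i,f_i$ from $v_i$ as before, and write $\delta g=g_1-g_2$ for any such quantity. Set
$$\begin{aligned}
R(\phi_1,\phi_2)=\int\Big(&-w\,(v_1\cdot\nabla f_1-v_2\cdot\nabla f_2)-(\delta|v|^2)^2\\
&+\tfrac23\,\delta|v|^2\,\delta Z-\tfrac13(\delta Z)^2-\tfrac13|\delta\Sigma|^2\Big).
\end{aligned}\tag{13}$$
Because $\mathsf P$ commutes with translations, (5) gives
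$$\mathcal F_{m_z}(\phi)=R(\phi(\cdot+z),\phi).\tag{14}$$
For the constant symbol $1$ and $\phi\in H^\infty$, it gives $\mathcal F_1(\phi)=R(\phi,0)$.

### 3.2 Simplify the problem with the constraints

**Lemma 3.4.** *With $T=w\,D^2(\phi_1+\phi_2)$, we have*
$$R(\phi_1,\phi_2)=\frac13\int|\nabla w|^4+\frac23\int|\Pi\hat Te|^2\,d\xi.\tag{15}$$

*Proof.* Put $s=v_1+v_2$. Then $T=w\,Ds$, $v_1=\frac12(s+\nabla w)$ and $v_2=\frac12(s-\nabla w)$. Hence
$$\delta|v|^2=s\cdot\nabla w,\qquad\delta(v\otimes v)=\tfrac12(s\otimes\nabla w+\nabla w\otimes s).$$
Write $\tau=\operatorname{tr}\mathsf PT$. By (C4), $\delta\Sigma=-\mathsf PT$ and $\delta Z=-\tau$. It follows that
$$f_1-f_2=2\,s\cdot\nabla w+\tfrac43\tau.$$
The parallelogram law gives
$$f_1+f_2=|s|^2+|\nabla w|^2-\tfrac23\big(Z[s]+Z[\nabla w]\big).$$

Integrate the first term of (13) by parts. Since $\nabla\cdot(ws)=s\cdot\nabla w+\operatorname{tr}T$ and $\nabla\cdot(w\nabla w)=\frac12\Delta(w^2)$, that term equals
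$$\frac12\int(s\cdot\nabla w+\operatorname{tr}T)(f_1-f_2)+\frac14\int\Delta(w^2)\,(f_1+f_2).$$
In the terms containing $Z[s]$ and $Z[\nabla w]$, move the Laplacian onto $Z$ and apply (C1). When we substitute the result into (13), the terms $(s\cdot\nabla w)^2$ and $\tau\,s\cdot\nabla w$ cancel. We are left with
$$\begin{aligned}
R={}&\int\Big((s\cdot\nabla w)\operatorname{tr}T+\tfrac14|s|^2\Delta(w^2)+\tfrac16\mathsf S(T)\Big)\\
&+\int\Big(\tfrac14|\nabla w|^2\Delta(w^2)+\tfrac16w^2\,\mathsf S(D^2w)\Big)\\
&+\int\Big(\tfrac23\tau\operatorname{tr}T-\tfrac13\tau^2-\tfrac13|\mathsf PT|^2\Big).
\end{aligned}$$
By (C2), the first line equals $-\frac13\int\mathsf S(T)$. By (C3), the second equals $\frac13\int|\nabla w|^4$. Therefore
$$R=\frac13\int|\nabla w|^4+\frac13\int\Big(|T|^2-(\operatorname{tr}T-\tau)^2-|\mathsf PT|^2\Big),$$
and (C5) gives (15). ∎

The quadratic part of (1) is a limiting case.

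**Lemma 3.5.** *If $v=\nabla\phi\in H^\infty$ and $a\in\mathbb R^n$, then*
$$\mathcal F_{(a\cdot\xi)^2}(\phi)=\frac23\int|\xi|^2\,|\hat\Sigma a|^2\,d\xi.\tag{16}$$

*Proof.* Apply (14) and (15) with $z=\varepsilon a$, and divide by $\varepsilon^2$. The symbols $\varepsilon^{-2}m_{\varepsilon a}$ are bounded by $(a\cdot\xi)^2$ and converge to it as $\varepsilon\to0$. So the left side converges to $\mathcal F_{(a\cdot\xi)^2}(\phi)$.

On the right side, $\varepsilon^{-2}\int|\nabla w|^4\to0$, and $T/\varepsilon\to T_a=2(a\cdot v)Dv$ in $L^2$. With $h=v\otimes v$, the symmetry of $Dv$ gives
$$(T_a)_{ij}=\partial_i(ha)_j+\partial_j(ha)_i-a\cdot\nabla h_{ij}.$$
Consequently,
$$\Pi\hat T_ae=i|\xi|\,\Pi\hat h\big(a-(a\cdot e)e\big)=i|\xi|\,\hat\Sigma a,$$
which proves (16). ∎

### 3.3 Compute the range of $\mu$

Let $m$ have the form (1), in setting (R) or (T). Since $v\in H^\infty$, every difference $\phi(\cdot+z)-\phi$ lies in $H^\infty$. If $c>0$, then $1/m$ is bounded, so $\phi$ itself lies in $H^\infty$.

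Every argument of $\mathcal E_m$ in (5) has finite energy. Fubini's theorem therefore applies and gives
$$\mathcal F_m(\phi)=c\,R(\phi,0)+\frac23\sum_k\int|\xi|^2|\hat\Sigma a_k|^2\,d\xi+\int R(\phi(\cdot+z),\phi)\,\nu(dz)\ \ge\ 0.\tag{17}$$
The first term is omitted when $c=0$. Together, (7), (15) and (17) express $E''=4J$ exactly as a sum of squares.

*Proof of Theorem 3.1.* By (17) and Proposition 2.2, we have $J\ge0$, and (11) holds. In particular, $I$ is nonincreasing.

Put $\theta=\mu/n$, so that $N=E^{-\theta}$. Lemma 2.1 gives
$$N'=2\theta N\frac IE,\qquad N''=-\frac{4\theta N}{E^2}\big(EJ-(1+\theta)I^2\big).$$
By (11), $N''\le0$ whenever $0<\theta\le(2n+3)/(4n)$.

Concavity implies $tN'(t)\le N(t)-N(0)\le N(t)$. Taking $\theta=(2n+3)/(4n)$ gives the stated bound on $I(t)$. ∎

### 3.4 Compare with existing results

*The local case.* For $m=1$, Savaré and Toscani [15] obtain the larger range $\mu\le n+2$. Theorem 3.1 does not improve that case. It gives one range that is valid for all admissible kernels, including anisotropic ones.

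*Riesz kernels.* The closest earlier work is [5], where (3) is studied with an additional confining drift $\nabla\cdot(\lambda xu)$. The authors show that the second-order remainder $\mathcal R$ in their formula (2.6) is nonnegative for $n=1$, and they leave its sign open for $n\ge2$. At $\lambda=0$, their $\mathcal R$ is our $J$. Thus we settle the sign for the unconfined equation. We do not settle it for $\lambda>0$.

On the self-similar solution of [2], $E$ is a multiple of $t^{-(n-2\sigma)/(n+2-2\sigma)}$. So no concavity statement that covers this solution can hold for
$$\mu>\frac{n(n+2-2\sigma)}{n-2\sigma}.\tag{18}$$
For large $n$, our range is about half of this limit.

*Other nonlocal flows.* Dolbeault and Zhang [8] asked whether the entropy power method can work, even with a nonoptimal constant, for a fractional fast diffusion equation. Their equation differs from (3), and our results do not apply to it. Monotonicity of the dissipation can fail for nonlocal gradient flows, as it does for the Landau–Coulomb equation [11].

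*Compact spaces.* The convergence results in [3, 12] rest on first derivatives of the energy or the entropy. Theorem 3.3(3) controls the dissipation itself. Its rate does not depend on the dimension or on a lower bound for the density.

### 3.5 Proof of Theorem 3.2

**Step 1: smooth approximations.** The symbol $m_\varepsilon=|\xi|^{2\sigma}+\varepsilon|\xi|^2$ is admissible, and
$$\frac{|\xi|^2}{m_\varepsilon}=\frac{1-\hat k_\varepsilon}\varepsilon,\qquad\hat k_\varepsilon=\frac1{1+\varepsilon|\xi|^{2-2\sigma}}=\int_0^\infty e^{-r}e^{-r\varepsilon|\xi|^{2-2\sigma}}dr.$$
Here $k_\varepsilon$ is a mixture of stable densities, so it is a probability density. For the symbol $m_\varepsilon$, equation (3) becomes
$$\partial_tu-v\cdot\nabla u=u\Delta\phi,\qquad\Delta\phi=\varepsilon^{-1}(k_\varepsilon*u-u).\tag{19}$$
We take as initial datum the mollification of $u_0$ at scale $\varepsilon$.

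The map $u\mapsto Dv$ consists of double Riesz transforms and convolution with a finite measure. The standard energy method for the vorticity equation [14, Chapter 3] therefore gives a local smooth solution. The Moser product estimate and the logarithmic inequality of [1] give, for $k>n/2+1$,
$$\frac d{dt}\|u\|_{H^k}\le C_{\varepsilon,k}\big(\|Dv\|_\infty+\|u\|_\infty\big)\|u\|_{H^k},$$
$$\|Dv\|_\infty\le C_{\varepsilon,k}\Big(1+\|u\|_2+\|u\|_\infty\log\big(2+\|u\|_{H^k}\big)\Big).$$
The measure $u\,dx$ is transported along the characteristics $\dot X=-v(X)$, so $u$ remains a probability density. Along them, $\dot u=\varepsilon^{-1}u(k_\varepsilon*u-u)$, so $\|u\|_\infty$ does not increase. The two estimates then bound every $H^k$ norm on bounded time intervals.

We obtain a global smooth solution $u_\varepsilon$. By Theorem 3.1, $E_\varepsilon^{-\mu/n}$ is concave on $[0,\infty)$.

**Step 2: uniform bounds.** From $E_\varepsilon'=-2I_\varepsilon$ we get
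$$2\int_0^\infty I_\varepsilon\,dt\le E_\varepsilon(0)\le E(u_0)<\infty.$$
Let $M_\varepsilon=\int|x|^2u_\varepsilon$. Transport along the characteristics gives
$$M_\varepsilon(t)^{1/2}\le M_\varepsilon(0)^{1/2}+\int_0^tI_\varepsilon^{1/2}\le C(1+\sqrt t).$$
We also have
$$|\nabla_\xi\hat u_\varepsilon|\le M_\varepsilon^{1/2},\qquad|\partial_t\hat u_\varepsilon|\le|\xi|\,I_\varepsilon^{1/2}.$$
By the Arzelà–Ascoli theorem, a subsequence of $\hat u_\varepsilon$ converges locally uniformly in $(t,\xi)$. By Lévy's continuity theorem, the limit is the transform of a weakly continuous family of probability measures $u(t)$. These have densities bounded by $\|u_0\|_\infty$, and $u(0)=u_0$.

Along characteristics on which $u_\varepsilon>0$, (19) gives $\frac d{dt}\log u_\varepsilon=\Delta\phi_\varepsilon$. Integrating against the initial density, we find
$$\int_0^{t_*}\!\!\int\frac{|\xi|^2}{m_\varepsilon}|\hat u_\varepsilon|^2\,d\xi\,dt=\int u_\varepsilon(0)\log u_\varepsilon(0)-\int u_\varepsilon(t_*)\log u_\varepsilon(t_*)\le C(t_*).\tag{20}$$
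For the last inequality, the first integral is at most $\log\|u_0\|_\infty$. The second is bounded below in terms of $M_\varepsilon(t_*)$, since Gaussians maximize entropy at a given second moment.

**Step 3: passage to the limit.** For $|\xi|\ge L$,
$$\frac{|\xi|^2}{m_\varepsilon}\ge\frac12\min\big(L^{2-2\sigma},\varepsilon^{-1}\big).$$
Hence (20) controls the high frequencies, and $u_\varepsilon\to u$ strongly in $L^2((0,t_*)\times\mathbb R^n)$.

The fields $v_\varepsilon$ are bounded in the same space. For $|\xi|\ge1$, this follows from (20) and $m_\varepsilon\ge1$. For $|\xi|<1$, we have $|\hat v_\varepsilon|^2\le|\xi|^{2-4\sigma}$, which is integrable because $4\sigma<n+2$. The convergence of $\hat u_\varepsilon$ identifies the weak limit of $v_\varepsilon$ as $\nabla\phi$. Thus $u_\varepsilon v_\varepsilon\to u\nabla\phi$ in distributions, which proves parts 1 and 2.

Finally, fix $t\ge0$ and consider $E_\varepsilon(t)=\int|\hat u_\varepsilon|^2m_\varepsilon^{-1}\,d\xi$. The part over $|\xi|\le L$ converges by dominated convergence, with majorant $|\xi|^{-2\sigma}$. The rest is at most
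$$L^{-2\sigma}\|u_\varepsilon(t)\|_2^2\le L^{-2\sigma}\|u_0\|_\infty.$$
Hence $E_\varepsilon(t)\to E(u(t))>0$. A pointwise limit of concave functions is concave, which proves part 3. ∎

### 3.6 Proof of Theorem 3.3

For $\sigma\ge1$, the map $u\mapsto Dv$ has order at most zero. The energy method of Section 3.5 then gives a local smooth solution from every smooth probability density. To disprove a convexity statement in this range, it therefore suffices to find one density at which the second derivative is negative.

**Part 1.** If $\sigma\le1$, then (17) and (10) give $E''=4J\ge0$.

Let $\sigma>1$, and take $u$ depending only on $x_1$. The computation then takes place on $\mathbb T^1$. With $p_r$ the periodic heat kernel, put
$$W=-K''=\frac1{\Gamma(\sigma-1)}\int_0^\infty r^{\sigma-2}(p_r-1)\,dr\ \in L^1(\mathbb T^1).$$
We have $p_r(0)>1$ and $p_r-1\ge-\min(1,Ce^{-r})$. By Fatou's lemma, $W>0$ in a neighborhood of the origin.

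Since $v'=-W*u$, formula (6) becomes
$$\begin{aligned}
J&=\iint W(x-y)\,u(x)u(y)\,\big(v(x)v(y)-v(x)^2\big)\,dx\,dy\\
&=-\frac12\iint W(x-y)\,u(x)u(y)\,\big(v(x)-v(y)\big)^2\,dx\,dy.
\end{aligned}$$
Choose $u$ supported in an interval so short that $W(x-y)>0$ for all $x,y$ in it. Then $v'<0$ on that interval, so $J<0$.

**Part 2, sufficiency.** Let $\sigma=1$ and $n\ge2$. Now $E=\int|v|^2$ and $|E'|\le2\|u\|_\infty E$. Thus $E$ is either identically zero or always positive, and we assume the latter. Since
$$(E^\gamma)''=4\gamma E^{\gamma-2}\big(EJ-(1-\gamma)I^2\big),$$
it suffices to prove that the infimum of $EJ/I^2$ is $\frac{2n+7}{3(n+2)}$.

Using $u=1-\Delta\phi$ and (C1), we have
$$-\Delta G=-\Delta|v|^2-2A=-2\Delta\phi+2\,\mathsf S(Dv).$$
Hence $G=2\phi+2Z$ up to a constant. Summing (16) over an orthonormal basis gives $\mathcal F_m(\phi)=\frac23\mathcal E(\Sigma)$. Equations (7) and (8) therefore become
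$$J=E+\tfrac53\mathcal E(\phi,Z)+\tfrac34\mathcal E(Z)+\tfrac14\mathcal E(\Sigma),\qquad\mathcal E(\phi,Z)=\tfrac32(I-E).\tag{21}$$
Apply (9) and the Cauchy–Schwarz inequality $\mathcal E(\phi,Z)^2\le E\,\mathcal E(Z)$. This gives
$$\begin{aligned}
EJ&\ge E^2+\frac52E(I-E)+\frac{9(3n-2)}{16(n-1)}(I-E)^2\\
&=\frac{2n+7}{3(n+2)}\,I^2+\frac{3(n+2)}{16(n-1)}\Big(E-\frac{7n+2}{3(n+2)}\,I\Big)^2.
\end{aligned}\tag{22}$$
This is the required lower bound.

**Part 2, necessity.** Put $\beta=6/(7n+2)$ and $r=|x|$. Let $\omega(r)$ be smooth and nonincreasing, equal to $\beta$ for $r\le\frac14$ and to $0$ for $r\ge\frac14+\varepsilon$, where $\varepsilon<\frac14$. On the fundamental cube centered at the origin, define
$$\phi(x)=-\int_r^\infty\omega(\rho)\,\rho\,d\rho,\qquad F(x)=\int_r^\infty\omega(\rho)^2\rho\,d\rho.$$
Then $v=\omega x$, and
$$u=1-\Delta\phi=1-n\omega-r\omega'\ge1-n\beta>0.$$
So $u$ is a smooth probability density on $\mathbb T^n$.

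We have $v\otimes v=F\,\mathrm{Id}-D(Fx)$, and hence $\hat\Sigma=\hat F\,\Pi$. Equality therefore holds in (9), and
$$\nabla Z=(n-1)\nabla F=-(n-1)\,\omega\,\nabla\phi.$$
As $\varepsilon\to0$, the energy $E$ has a positive limit, and $\nabla Z+(n-1)\beta\nabla\phi\to0$ in $L^2$. The Cauchy–Schwarz step in (22) thus becomes an equality in the limit. By (21),
$$\frac IE\longrightarrow1-\frac23(n-1)\beta=\frac{3(n+2)}{7n+2}.$$
The last square in (22) also tends to zero. Hence $EJ/I^2\to\frac{2n+7}{3(n+2)}$, which proves necessity.

**Part 3.** The coefficient of $(I-E)^2$ in the first line of (22) is at least $27/16$. Therefore
$$EJ\ge E^2+\frac52E(I-E)+\frac{27}{16}(I-E)^2=\frac14EI+\frac3{16}(3I-E)^2.$$
So $I'=-2J\le-I/2$, and integration gives the claim. ∎

## 4. Conclusion

We have extended the concavity of the second-order Rényi entropy power, for $0<\mu\le(2n+3)/4$, to smooth solutions of the nonlocal porous medium equations associated with admissible Lévy symbols. The proof follows the scheme of constraints and sums of squares in [9]. It adds constraints involving the transverse projection $\mathsf P$, which make the second derivative of the energy a sum of squares even though the integrand in (4) has no sign. On the torus, the same identity gives the exact range of Riesz orders and the optimal Coulomb exponent.

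Two questions remain. First, for Riesz kernels on $\mathbb R^n$ with $n\ge2$, we have not determined whether concavity holds up to the self-similar exponent in (18). Our proof of (11) does not use the sign of $u$, so positivity is a natural source of further constraints. Second, Theorem 3.2 constructs one weak solution with concave entropy power. It does not show that every weak solution has this property.
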